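\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zd}[1]{\mathbb{Z}^{#1}_{\downarrow}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\la}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
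\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{Elementary Divisors of Block Full Rank Pencils\\ without Minimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dopico, Marcaida, Quintana and Van Dooren proved that a block full rank pencil bordered by a state matrix is a linearization of an associated rational matrix in a set $\Omega$, provided that a minimality condition holds and two pairs of dual bases have full row rank in $\Omega$. We determine what remains true when all these hypotheses are removed. For any rational matrix over an algebraically closed field, and with the sizes of the blocks left free, we give necessary and sufficient conditions on the elementary divisors of the pencil, of its state matrix and of the four bases. They consist of interlacing and Littlewood--Richardson relations. They reduce to explicit linear inequalities if the rational matrix is regular and the two bases contained in the pencil have full row rank at the point considered. Assuming only that the other two bases have full row rank in $\Omega$, we also obtain a rank criterion that is necessary and sufficient for the pencil to be a linearization. The point at infinity is treated separately. The criterion is applied to pencils arising from AAA approximations of nonlinear eigenvalue problems.
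\end{abstract}

\noindent\textbf{AMS classification:} 15A21, 15A22, 15A54, 65F15, 93B20, 05E10

\section{Introduction}

The zeros and poles of a rational matrix $R(\la)$, and their partial multiplicities, are defined by its Smith--McMillan form. They are basic data in linear systems theory \cite{Kailath,Rosen}. The zeros are also what has to be computed when a nonlinear eigenvalue problem (NLEP) is replaced by a rational approximation \cite{GT,automatic}. The usual method is to construct a matrix pencil with the same structure as $R(\la)$, called a linearization, and to apply an eigenvalue algorithm to it \cite{SuBai,vd1981}. Global definitions of linearization were given in \cite{AlBe,strong}, and linearizations in a subset $\Omega$ of the field were defined in \cite{local}.

Many of the pencils used in practice belong to the family introduced by Dopico, Marcaida, Quintana and Van Dooren in \cite{BFR}. A pencil $\cL(\la)$ in this family, see \eqref{eq:L}, contains a state matrix $A(\la)$ and two blocks $K_1(\la)$ and $K_2(\la)$ of full row normal rank. Together with rational bases $N_1(\la)$ and $N_2(\la)$ dual to these blocks, it determines a rational matrix $R(\la)$. The main result of that paper, \cite[Theorem 3.2]{BFR}, has three hypotheses: the $K_i(\la)$ have full row rank in $\Omega$, so do the $N_i(\la)$, and a minimality condition holds in $\Omega$. Its conclusion is that the elementary divisors of $A(\la)$ and of $\cL(\la)$ in $\Omega$ are the pole and the zero elementary divisors of $R(\la)$, respectively. The theorem does not say whether its hypotheses are necessary, and it gives no information at the points where they fail. Such points occur in applications, for instance when two terms of a rational approximation share a pole.

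Related sufficient conditions have been obtained for pencils built from polynomial realizations \cite{PQ}, and Rosenbrock's theorem on minimal system matrices, on which these results rest, has been extended to analytic matrices \cite{AlamAli} and to elementary divisor domains \cite{DNZ}. For non-minimal system matrices there is the classical theory of decoupling zeros \cite{Rosen,WS}. The closest work to ours is that of Dopico, Noferini and Zaballa \cite{DNZ}, who analyze the non-minimal case and derive divisibility relations that the Smith forms of the system matrix and of its state matrix must satisfy. As far as we know, a characterization of the Smith forms that can occur was not available, even when the blocks $K_i(\la)$ are absent.

The main contribution of this paper is such a characterization for the whole family in \cite{BFR}. Theorem \ref{th:main} assumes none of the three hypotheses, and it allows $R(\la)$ to be singular or rectangular. It gives relations among the invariant orders of $R$, $A$, $\cL$, $K_i$ and $N_i$. It also shows that there are no others: for each given $R(\la)$, every solution that is nonzero at only finitely many points is attained in $\Omega$ by some pencil of the family, whose size is not prescribed. When $R(\la)$ is regular and the $K_i(\la)$ have full row rank at the point considered, Theorem \ref{th:horn} turns the relations into finitely many linear inequalities.

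A second contribution is an exact criterion for $\cL(\la)$ to be a linearization, under the sole assumption that the $N_i(\la)$ have full row rank in $\Omega$ (Theorem \ref{th:crit}). Under that assumption, the minimality condition of \cite{BFR} is necessary. The rank condition on the $K_i(\la)$ is necessary for regular $R(\la)$, but in general it has to be replaced by a weaker one.

Our proofs start from a block triangular reduction similar to the one in \cite{BFR} and from Rosenbrock's extraction of decoupling zeros. They use the known solution of the problem of the invariant factors of a product, due to Green and Klein \cite{Klein}, and its description by Horn's inequalities \cite{Fulton,Klyachko,KT}. The new step is to show that a system matrix is governed by three such problems, whose solutions can be chosen independently and then assembled.

Section \ref{sec:prelim} collects notation and known results. Section \ref{sec:main} contains the results at finite points and, in Subsection \ref{sec:inf}, their counterparts at infinity. In Section \ref{sec:aaa} we find exactly the finite points at which the pencils of \cite{automatic} are linearizations. Section \ref{sec:con} gives the conclusions.

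\section{Preliminaries}\label{sec:prelim}

Throughout, $\F$ is an algebraically closed field and $\Omega\subseteq\F$ is nonempty. We often omit the variable $\la$, and we allow empty matrices. A rational matrix is \emph{regular} if it is square and its determinant is not identically zero. The normal rank is denoted by $\nrank$.

Let $\cO$ be the ring of rational functions without poles in $\Omega$. It is a principal ideal domain whose primes are $\la-\la_0$, $\la_0\in\Omega$. A matrix is \emph{invertible in $\Omega$}, or has \emph{full row or column rank in $\Omega$}, if its entries lie in $\cO$ and its value at every point of $\Omega$ has that property. Two rational matrices $X$ and $Y$ are \emph{equivalent in $\Omega$} if $Y=UXV$ with $U$ and $V$ invertible in $\Omega$.

Let $\Zd{k}$ be the set of nonincreasing lists of $k$ integers. A rational matrix $X$ of normal rank $r$ is equivalent in $\{\la_0\}$ to
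$\diag((\la-\la_0)^{\nu_1},\dots,(\la-\la_0)^{\nu_r},0)$
for a unique $\nu\in\Zd{r}$. This is the list of \emph{invariant orders} $\ord_{\la_0}X$. Its positive entries form the partition $\nu^+$ of zero partial multiplicities. The absolute values of its negative entries form the partition $\nu^-$ of pole partial multiplicities. The matrix $X$ is defined at $\la_0$ if and only if $\nu$ has no negative entries. In that case we regard $\nu$ as a partition, and add or delete trailing zeros as needed.

A \emph{family} assigns a list to each $\la_0\in\Omega$, and the list is zero for all but finitely many $\la_0$. Relations between families are understood at each point. We write $\ord X$ for the family $(\ord_{\la_0}X)_{\la_0\in\Omega}$. Matrices of the same size and normal rank are equivalent in $\Omega$ if and only if they have the same family. The family does not change if $X$ is multiplied on the left by a matrix with full column rank in $\Omega$, or on the right by one with full row rank in $\Omega$.

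A \emph{system matrix} is a matrix
\begin{equation}\label{eq:sys}
H=\mat{A&B\\-C&D}
\end{equation}
with entries in $\cO$ whose \emph{state matrix} $A$ is regular, say of size $n\times n$. Its \emph{transfer function} is $G=D+CA^{-1}B$, and $\nrank H=n+\nrank G$. It is \emph{minimal} at $\la_0$ if $\smat{A\\C}$ and $\mat{A&B}$ have rank $n$ at $\la_0$.

\begin{theo}[{\cite{Rosen}, \cite[Section 3]{local}}]\label{th:rosen}
Let $H$ in \eqref{eq:sys} be polynomial and let $\nu=\ord_{\la_0}G$. If $H$ is minimal at $\la_0$, then $\ord_{\la_0}A=\nu^-$ and $\ord_{\la_0}H=\nu^+$. Otherwise, $\ord_{\la_0}A\neq\nu^-$.
\end{theo}

The last assertion follows from the first. If $H$ is not minimal at $\la_0$, a constant change of basis makes one of its first $n$ rows or columns vanish at $\la_0$. Dividing it by $\la-\la_0$ preserves $G$ and lowers the order of $\det A$ at $\la_0$. After finitely many such steps the system matrix is minimal at $\la_0$.

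Let $R$ be a $p\times m$ rational matrix. A linear polynomial system matrix $\cL$ of size $(n+p+s)\times(n+m+s)$, $s\ge0$, with $n\times n$ state matrix $A$, is a \emph{linearization of $R$ in $\Omega$} if it is minimal at each point of $\Omega$ and its transfer function is equivalent in $\Omega$ to $\diag(R,I_s)$ \cite[Definition 4.1]{local}.

\begin{theo}[{\cite[Theorem 4.4]{local}}]\label{th:spectral}
Let $\cL$ be as above and minimal at each point of $\Omega$, and let $\nu=\ord R$. Then $\cL$ is a linearization of $R$ in $\Omega$ if and only if $\nrank\cL=\nrank R+n+s$, $\ord A=\nu^-$ and $\ord\cL=\nu^+$.
\end{theo}

We next recall some facts on Littlewood--Richardson coefficients $c^\delta_{\beta\gamma}$; see \cite{Fulton,Macdonald}. The sum of the entries of a list $\beta$ is $|\beta|$, and the number of nonzero parts of a partition $\beta$ is $\ell(\beta)$. For partitions, $\beta\subseteq\gamma$ means that $\beta_j\le\gamma_j$ for all $j$, and
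\[
\beta*\gamma:=\{\delta:\ c^\delta_{\beta\gamma}>0\}.
\]
For $\beta,\gamma\in\Zd{k}$, let $\beta\otimes\gamma\subset\Zd{k}$ be the set of highest weights of the irreducible components of $V(\beta)\otimes V(\gamma)$. Here $V(\beta)$ is the irreducible representation of $GL_k(\C)$ with highest weight $\beta$. Both operations, extended to sets by taking unions, are commutative and associative. For three partitions with at most $k$ nonzero parts, $\delta\in\beta*\gamma$ and $\delta\in\beta\otimes\gamma$ are equivalent. With $\beta^\vee:=(-\beta_k,\dots,-\beta_1)$, we have $\delta\in\beta\otimes\gamma$ if and only if $\gamma\in\beta^\vee\otimes\delta$. Moreover,
\begin{equation}\label{eq:weyl}
\begin{aligned}
\delta\in\beta\otimes\gamma&\ \Longrightarrow\ |\delta|=|\beta|+|\gamma|\ \text{ and }\ \beta_j+\gamma_k\le\delta_j\le\beta_j+\gamma_1,\\
\delta\in\beta*\gamma&\ \Longrightarrow\ |\delta|=|\beta|+|\gamma|\ \text{ and }\ \beta_j\le\delta_j\le\beta_j+\gamma_1 .
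\end{aligned}
\end{equation}
For two partitions, or for $\beta\in\Zd{k}$ and $\gamma\in\Zd{k+d}$, we write $\beta\prec_d\gamma$ if $\gamma_j\ge\beta_j\ge\gamma_{j+d}$ for every index $j$ of $\beta$ (every $j\ge1$ in the case of partitions). For partitions,
\begin{equation}\label{eq:pieri}
\beta\prec_d\gamma\iff\gamma\in\beta*\theta\ \text{ for some partition $\theta$ with }\ell(\theta)\le d,
\end{equation}
since both sides say that the skew Schur polynomial $s_{\gamma/\beta}$ in $d$ variables is nonzero.

\begin{theo}[{\cite{Klein}, \cite[Theorems 8, 9 and 11]{Fulton}}]\label{th:klein}\leavevmode
\begin{itemize}
\item[\rm(a)] Let $\beta,\gamma,\delta$ be families in $\Zd{k}$. There are regular $k\times k$ rational matrices $X$ and $Y$ with $\ord X=\beta$, $\ord Y=\gamma$ and $\ord(XY)=\delta$ if and only if $\delta\in\beta\otimes\gamma$.
\item[\rm(b)] Let $X$ and $Y$ be regular matrices over $\cO$. As $F$ ranges over the matrices over $\cO$, $\ord\smat{X&F\\0&Y}$ ranges over exactly the families in $\ord X*\ord Y$.
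\end{itemize}
\end{theo}

By equivalence in $\Omega$, any one of $X$, $Y$ and $XY$ in part (a) can be prescribed among the matrices with the required orders. We will use this without further comment. The next lemma contains special cases of the interlacing theorem of S\'a and Thompson \cite{Sa,Thompson}. We derive them in the form that we need.

\begin{lem}\label{lem:inter}
Let $S$ be a regular $k\times k$ matrix over $\cO$, and let $\gamma$ be a family in $\Zd{k+d}$.
\begin{itemize}
\item[\rm(a)] There is $F\in\cO^{k\times d}$ such that $\mat{S&F}$ has full row rank in $\Omega$ if and only if $\ell(\ord S)\le d$.
\item[\rm(b)] The families $\ord\mat{S&F}$ with $F\in\cO^{k\times d}$ are exactly the families of partitions $\beta\prec_d\ord S$.
\item[\rm(c)] A $(k+d)\times k$ rational matrix $W'$ of normal rank $k$ consists of the first $k$ columns of some regular $W$ with $\ord W=\gamma$ if and only if $\ord W'\prec_d\gamma$.
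\end{itemize}
\end{lem}

\begin{proof}
Part (a) is clear when $S$ is in Smith form, which we may assume. For (b), the Smith form gives $\mat{S&F}=X\mat{Y&Y'}$ with $X$ regular over $\cO$ and $\mat{Y&Y'}$ of full row rank in $\Omega$. By (a), the possible families are therefore the $\ord X$ for which $S=XY$ over $\cO$ with $\ell(\ord Y)\le d$. Now use Theorem \ref{th:klein}(a) and \eqref{eq:pieri}.

For (c), multiply by a scalar polynomial so that $\gamma$ is nonnegative. Either condition then implies that $W'$ has entries in $\cO$. Write $W'=U\smat{X\\0}$ with $U$ invertible in $\Omega$. The completions of $W'$ over $\cO$ are the matrices $U\smat{X&F\\0&Y}$ with $Y$ of size $d\times d$. Now use Theorem \ref{th:klein}(b) and \eqref{eq:pieri}.
\end{proof}

Finally, for $I=\{i_1<\dots<i_h\}$ let $\pi(I):=(i_h-h,\dots,i_1-1)$. A \emph{Horn quadruple of order $k$} is a quadruple $(I,J_1,J_2,J)$ of subsets of $\{1,\dots,k\}$, of a common cardinality $h$ with $1\le h<k$, such that $\pi(J)\in\pi(I)*\pi(J_1)*\pi(J_2)$.

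\begin{theo}[{\cite{Klyachko,KT}, \cite[Section 10]{Fulton}}]\label{th:kkt}
Let $\beta,\gamma^1,\gamma^2,\delta\in\Zd{k}$. Then $\delta\in\beta\otimes\gamma^1\otimes\gamma^2$ if and only if $|\delta|=|\beta|+|\gamma^1|+|\gamma^2|$ and
\[
\sum_{j\in J}\delta_j\le\sum_{j\in I}\beta_j+\sum_{j\in J_1}\gamma^1_j+\sum_{j\in J_2}\gamma^2_j
\]
for every Horn quadruple of order $k$.
\end{theo}

\section{Block full rank representations of rational matrices}\label{sec:main}

The pencils that we study are those of \cite{BFR}. Since they need not be linearizations, we give them a different name.

\begin{deff}\label{def:rep}
Consider a pencil
\begin{equation}\label{eq:L}
\cL(\la)=\left[\begin{array}{c|cc}
A(\la)&B(\la)&0\\\hline
-C(\la)&M(\la)&K_2(\la)^T\\
0&K_1(\la)&0
\end{array}\right],
\end{equation}
where the state matrix $A$ is regular of size $n\times n$, and $K_1$ and $K_2$ have full row normal rank and sizes $\wh m\times(m+\wh m)$ and $\wh p\times(p+\wh p)$. Here $n,\wh m,\wh p\ge0$. Let $N_1$ and $N_2$ be rational bases dual to $K_1$ and $K_2$. That is, they have full row normal rank, their sizes are $m\times(m+\wh m)$ and $p\times(p+\wh p)$, and $K_iN_i^T=0$. We call $(\cL,N_1,N_2)$ a \emph{block full rank representation} of the $p\times m$ rational matrix
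\[
R=N_2\,\Phi\,N_1^T,\qquad\text{where }\Phi:=M+CA^{-1}B .
\]
Its \emph{data} at $\la_0$ are the lists $(\alpha,\zeta,\kappa^1,\kappa^2,\omega^1,\omega^2)$ given by
\[
\alpha=\ord_{\la_0}A,\qquad \zeta=\ord_{\la_0}\cL,\qquad \kappa^i=\ord_{\la_0}K_i,\qquad \omega^i=\ord_{\la_0}N_i .
\]
\end{deff}

Note that $\kappa^i=0$ and $\omega^i=0$ mean that $K_i$ and $N_i$, respectively, have full row rank at $\la_0$. In this language, \cite[Theorem 3.2]{BFR} states that $\cL$ is a linearization of $R$ in $\Omega$ if, for all $\la_0\in\Omega$, the four lists $\kappa^i$, $\omega^i$ are zero and
\begin{equation}\label{eq:min}
\rank\mat{A(\la_0)\\-N_2(\la_0)C(\la_0)}=\rank\mat{A(\la_0)&B(\la_0)N_1(\la_0)^T}=n .
\end{equation}

\subsection{Elementary divisors at finite points}

The next definition describes the data that can occur when nothing is assumed.

\begin{deff}\label{def:adm}
Let $0\le r\le\min(p,m)$ and $\nu\in\Zd{r}$. Let $\alpha,\zeta,\kappa^1,\kappa^2$ be partitions, $\omega^1\in\Zd{m}$ and $\omega^2\in\Zd{p}$. The tuple $(\alpha,\zeta,\kappa^1,\kappa^2,\omega^1,\omega^2)$ is \emph{admissible for $\nu$} if there are partitions $\wt\alpha,\wt\kappa^1,\wt\kappa^2$ and lists $\wt\omega^1,\wt\omega^2\in\Zd{r}$ with
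\begin{equation}\label{eq:adm1}
\wt\alpha\prec_{p+m-2r}\alpha,\quad
\wt\kappa^1\prec_{p-r}\kappa^1,\quad
\wt\kappa^2\prec_{m-r}\kappa^2,\quad
\wt\omega^1\prec_{m-r}\omega^1,\quad
\wt\omega^2\prec_{p-r}\omega^2,
\end{equation}
and partitions $\sigma,\tau,\mu$ with $\ell(\tau),\ell(\mu)\le r$, such that
\begin{equation}\label{eq:adm2}
\wt\alpha\in\sigma*\mu,\qquad
\zeta\in\sigma*\tau*\wt\kappa^1*\wt\kappa^2,\qquad
\nu\in\mu^\vee\otimes\tau\otimes\wt\omega^1\otimes\wt\omega^2 .
\end{equation}
In the last relation, $\mu$ and $\tau$ are regarded as elements of $\Zd{r}$.
\end{deff}

\begin{theo}\label{th:main}
Let $R\in\F(\la)^{p\times m}$ have normal rank $r$, and let $\Omega\subseteq\F$ be nonempty.
\begin{itemize}
\item[\rm(a)] Every block full rank representation of $R$ satisfies $\nrank\cL=n+r+\wh m+\wh p$, and its data at each $\la_0\in\Omega$ are admissible for $\ord_{\la_0}R$.
\item[\rm(b)] Conversely, choose for each $\la_0\in\Omega$ a tuple admissible for $\ord_{\la_0}R$, with all but finitely many tuples equal to zero. Then, for some $n$, $\wh m$ and $\wh p$, there is a block full rank representation of $R$ whose data at every $\la_0\in\Omega$ are the chosen tuple.
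\end{itemize}
\end{theo}

\begin{rem}
If $R$ is regular, the relations \eqref{eq:adm1} are equalities and the tildes can be deleted. If, in addition, the $K_i$ and the $N_i$ have full row rank at $\la_0$, only
\[
\alpha\in\sigma*\mu,\qquad\zeta\in\sigma*\tau,\qquad\nu\in\mu^\vee\otimes\tau
\]
remain. The conclusion of \cite[Theorem 3.2]{BFR} corresponds to the solution $\sigma=0$, $\mu=\nu^-$, $\tau=\nu^+$.
\end{rem}

The proof needs two auxiliary results. The first is the form that Rosenbrock's theorem takes when minimality is not assumed. In it the size of the state matrix can be prescribed.

\begin{prop}\label{prop:sys}
Let $G\in\F(\la)^{p\times m}$ have normal rank $r$. Let $\alpha$ and $\eta$ be families of partitions, with $\ell(\alpha)\le n$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] There is a system matrix $H$ over $\cO$, with $n\times n$ state matrix $A$ and transfer function $G$, such that $\ord A=\alpha$ and $\ord H=\eta$.
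\item[\rm(ii)] There are families of partitions $\wt\alpha,\sigma,\tau,\mu$, with $\ell(\tau),\ell(\mu)\le r$, such that
\[
\wt\alpha\prec_{p+m-2r}\alpha,\qquad\wt\alpha\in\sigma*\mu,\qquad\eta\in\sigma*\tau,\qquad\ord G\in\mu^\vee\otimes\tau .
\]
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: a factorization in the regular case.} In Steps 1 and 2 we assume $p=m=r$, so that $\wt\alpha=\alpha$. Consider a product
\begin{equation}\label{eq:UD}
H=U\Delta,\qquad U=\mat{U_{11}&U_{12}\\U_{21}&U_{22}},\qquad\Delta=\mat{A_1&F\\0&T},
\end{equation}
of matrices over $\cO$, where $U$ is invertible in $\Omega$ and the $n\times n$ blocks $U_{11}$ and $A_1$ are regular. Let $X$ be the trailing $r\times r$ block of $U^{-1}$. It has entries in $\cO$, and $X^{-1}$ is the Schur complement of $U_{11}$ in $U$. Hence
\[
H=\mat{I&0\\U_{21}U_{11}^{-1}&I}\mat{U_{11}A_1&U_{11}F+U_{12}T\\0&X^{-1}T},
\]
and the state matrix and the transfer function of $H$ are
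\begin{equation}\label{eq:AG}
A=U_{11}A_1,\qquad G=X^{-1}T .
\end{equation}
Moreover, $\ord U_{11}=\ord X$ as families of partitions. To see this, let $\mathcal M_1=\cO^n\oplus0$ and $\mathcal M_2=0\oplus\cO^r$. The cokernel of $U_{11}$ is isomorphic to $\cO^{n+r}/(U\mathcal M_1+\mathcal M_2)$, and that of $X$ to $\cO^{n+r}/(\mathcal M_1+U^{-1}\mathcal M_2)$. The matrix $U^{-1}$ induces an isomorphism between these modules.

Now assume (i). Row compression of the first $n$ columns of $H$ over $\cO$ gives a factorization \eqref{eq:UD}. Its blocks $U_{11}$, $A_1$ and $T$ are regular because $A$ and $H$ are. Put $\sigma=\ord A_1$, $\tau=\ord T$ and $\mu=\ord U_{11}=\ord X$. Then $\ell(\tau),\ell(\mu)\le r$ and $\ord X^{-1}=\mu^\vee$. Theorem \ref{th:klein}, applied to the two products in \eqref{eq:AG} and to $\Delta$, gives (ii).

\emph{Step 2: the construction in the regular case.} Assume (ii). Since $\sigma,\mu\subseteq\alpha$, these partitions have at most $n$ nonzero parts. We make three choices by means of Theorem \ref{th:klein}.
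\begin{itemize}
\item Since $\alpha\in\mu*\sigma$, there are regular $n\times n$ matrices $A_2$ and $A_1$ with $\ord A_2=\mu$, $\ord A_1=\sigma$ and $\ord(A_2A_1)=\alpha$.
\item Since $\tau\in\mu\otimes\ord G$, there is a regular $r\times r$ matrix $X$ with $\ord X=\mu$ such that $T:=XG$ has $\ord T=\tau$.
\item Since $\eta\in\sigma*\tau$, there is $F$ over $\cO$ such that $\Delta=\smat{A_1&F\\0&T}$ has $\ord\Delta=\eta$.
\end{itemize}
The matrices $A_1$, $A_2$, $X$ and $T$ have entries in $\cO$ because their orders are nonnegative. Let $h=\min(n,r)$. Then $\ell(\mu)\le h$, so there is a regular $h\times h$ diagonal matrix $\Sigma$ with $\ord\Sigma=\mu$. We can write
\[
A_2=P_1\diag(I_{n-h},\Sigma)\,Q_1,\qquad X^{-1}=P_2\diag(\Sigma^{-1},I_{r-h})\,Q_2,
\]
with $P_i$ and $Q_i$ invertible in $\Omega$. The matrix
\[
U:=\mat{P_1&0\\0&P_2}
\left[\begin{array}{cc|cc}
I_{n-h}&0&0&0\\0&\Sigma&I_h&0\\\hline0&-I_h&0&0\\0&0&0&I_{r-h}
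\end{array}\right]
\mat{Q_1&0\\0&Q_2}
\]
is invertible in $\Omega$. Its leading block is $A_2$, and the Schur complement of that block is $X^{-1}$. By \eqref{eq:AG}, $H=U\Delta$ has state matrix $A_2A_1$ and transfer function $X^{-1}T=G$. This proves (i).

\emph{Step 3: the general case.} The second block row and column of $H$ may be multiplied by matrices invertible in $\Omega$. So we assume $G=\diag(G_0,0)$, with $G_0$ regular of size $r\times r$. We claim that the system matrices of $G$ with $n\times n$ state matrix are exactly the products
\begin{equation}\label{eq:sing}
H=\mat{X&0\\0&I_r\\X'&0}H_0\mat{Y&0&Y'\\0&I_r&0},
\end{equation}
where $H_0$ is a system matrix of $G_0$ with $n\times n$ state matrix $A_0$, the $n\times n$ matrices $X$ and $Y$ are regular, $X'$ has $p-r$ rows, $Y'$ has $m-r$ columns, and $\smat{X\\X'}$ and $\mat{Y&Y'}$ have full column and row rank in $\Omega$, respectively.

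Direct multiplication shows that such a product has state matrix $XA_0Y$ and transfer function $\diag(G_0,0)$. Conversely, let $H$ be a system matrix of $G$. The last $m-r$ columns of $G$ vanish, so the submatrix formed by the first $n$ and the last $m-r$ columns of $H$ has normal rank $n$. By the Smith form, it is a matrix over $\cO$ with $n$ columns times a matrix $\mat{Y&Y'}$ with full row rank in $\Omega$. Here $Y$ is regular, being a right factor of $A$. Thus $H$ is the product of a system matrix $H_1$ of $\smat{G_0\\0}$ and the right factor in \eqref{eq:sing}. The same argument applied to the rows of $H_1$ proves the claim.

In \eqref{eq:sing} we have $\ord H=\ord H_0$. By Lemma \ref{lem:inter}(a), $X$ and $Y$ are arbitrary regular matrices over $\cO$ subject to $\ell(\ord X)\le p-r$ and $\ell(\ord Y)\le m-r$. Fix $A_0$ and let $\wt\alpha=\ord A_0$. Since $\ell(\alpha)\le n$, Theorem \ref{th:klein}(a) and \eqref{eq:pieri} show that $\ord(XA_0Y)=\alpha$ can be achieved if and only if
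\[
\wt\alpha\prec_{m-r}\beta\prec_{p-r}\alpha\quad\text{for some family }\beta .
\]
This implies $\wt\alpha\prec_{p+m-2r}\alpha$. It also follows from that relation, by taking $\beta_j=\max(\wt\alpha_j,\alpha_{j+p-r})$. Applying Steps 1 and 2 to $H_0$ completes the proof.
\end{proof}

The second auxiliary result accounts for the points at which $K_1$ or $K_2$ lose rank.

\begin{lem}\label{lem:tri}
Let $H$ be a matrix over $\cO$ whose right and left null spaces over $\F(\la)$ have dimensions $m-r$ and $p-r$. Let the columns of $\wh Z_1$ and the rows of $\wh Z_2$ be bases of these spaces, of full rank in $\Omega$. Let $S_1$ and $S_2$ be regular matrices over $\cO$ of orders $\wh m$ and $\wh p$. For $F_1,F_2,F_3$ over $\cO$, put
\begin{equation}\label{eq:T}
\cT=\mat{S_2^T&F_1&F_3\\0&H&F_2\\0&0&S_1},\qquad
\wt\kappa^1=\ord\mat{\wh Z_2F_2\\S_1},\qquad
\wt\kappa^2=\ord\mat{S_2^T&F_1\wh Z_1},
\end{equation}
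and $\zeta=\ord\cT$. Then $\nrank\cT=\nrank H+\wh m+\wh p$ and
\begin{equation}\label{eq:tri}
\wt\kappa^1\prec_{p-r}\ord S_1,\qquad\wt\kappa^2\prec_{m-r}\ord S_2,\qquad\zeta\in\ord H*\wt\kappa^1*\wt\kappa^2 .
\end{equation}
Conversely, for fixed $H$, $S_1$ and $S_2$, all families of partitions $\wt\kappa^1,\wt\kappa^2,\zeta$ satisfying \eqref{eq:tri} arise from some $F_1,F_2,F_3$.
\end{lem}

\begin{proof}
The bases $\wh Z_i$ are unique up to factors invertible in $\Omega$, and such factors do not affect $\wt\kappa^1$ or $\wt\kappa^2$. After an equivalence we may therefore assume that $H=\diag(H_0,0)$ with $H_0$ regular, $\wh Z_1=\smat{0\\I}$ and $\wh Z_2=\mat{0&I}$. Then
\[
\cT=\mat{S_2^T&F_1'&F_1\wh Z_1&F_3\\0&H_0&0&F_2'\\0&0&0&\wh Z_2F_2\\0&0&0&S_1}.
\]
Compress block columns 1 and 3, which vanish outside the first block row. Compress also block rows 3 and 4, which vanish outside the last block column. After deleting zero rows and columns we obtain
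\[
\mat{\wt S_2&F_1'&F_3\\0&H_0&F_2'\\0&0&\wt S_1},
\]
with $\wt S_i$ regular and $\ord\wt S_i=\wt\kappa^i$. This gives the normal rank. The five blocks $F_1\wh Z_1$, $\wh Z_2F_2$, $F_1'$, $F_2'$, $F_3$ can be chosen independently. By Lemma \ref{lem:inter}(b), the first two produce exactly the families $\wt\kappa^i$ allowed in \eqref{eq:tri}. Once they are fixed, two applications of Theorem \ref{th:klein}(b) show that the other three produce exactly the families $\zeta$ allowed in \eqref{eq:tri}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Choose unimodular polynomial matrices $V_1$ and $V_2$ such that $K_iV_i=\mat{0&S_i}$ with $S_i$ regular. By duality,
\begin{equation}\label{eq:N}
N_1^T=V_1\mat{W_1\\0},\qquad N_2=\mat{W_2&0}V_2^T,
\end{equation}
with $W_1$ and $W_2$ regular of orders $m$ and $p$. We have $\ord S_i=\kappa^i$ and $\ord W_i=\omega^i$. Write
\begin{equation}\label{eq:normal}
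\diag(I,V_2^T,I)\,\cL\,\diag(I,V_1,I)=
\mat{A&B_1&B_2&0\\-C_1&M_{11}&M_{12}&0\\-C_2&M_{21}&M_{22}&S_2^T\\0&0&S_1&0},
\end{equation}
where $M_{11}$ is $p\times m$. Up to block permutations, this is the matrix $\cT$ in \eqref{eq:T} with
\begin{equation}\label{eq:HF}
H=\mat{A&B_1\\-C_1&M_{11}},\quad F_1=\mat{-C_2&M_{21}},\quad F_2=\mat{B_2\\M_{12}},\quad F_3=M_{22}.
\end{equation}
The transfer function $G$ of the polynomial system matrix $H$ is the leading $p\times m$ block of $V_2^T\Phi V_1$. Hence
\begin{equation}\label{eq:RG}
R=W_2GW_1 .
\end{equation}
In particular, $\nrank H=n+r$. Lemma \ref{lem:tri} now gives the normal rank of $\cL$ and the relations \eqref{eq:tri}. Proposition \ref{prop:sys} gives $\wt\alpha,\sigma,\tau,\mu$ with
\[
\wt\alpha\prec_{p+m-2r}\alpha,\qquad\wt\alpha\in\sigma*\mu,\qquad\ord H\in\sigma*\tau,\qquad\ord G\in\mu^\vee\otimes\tau .
\]
It remains to compare $\ord G$ with $\nu=\ord R$. Multiplying the first $m$ columns of $V_1$ and the first $p$ columns of $V_2$ by unimodular matrices, we may assume from the start that $G=\diag(G_0,0)$ with $G_0$ regular. Then $R=W_2'G_0W_1'$, where $W_2'$ consists of the first $r$ columns of $W_2$, and $W_1'$ of the first $r$ rows of $W_1$. By Lemma \ref{lem:inter}(c), the families $\wt\omega^i:=\ord W_i'$ satisfy \eqref{eq:adm1}. Write $W_2'=E_2X_2$ and $W_1'=X_1E_1$, where the $X_i$ are regular of order $r$, and $E_2$ and $E_1$ have full column and row rank in $\Omega$, respectively. Then
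\[
\nu=\ord(X_2G_0X_1)\in\wt\omega^2\otimes\ord G\otimes\wt\omega^1
\]
by Theorem \ref{th:klein}(a). Together these relations give \eqref{eq:adm1} and \eqref{eq:adm2}.

(b) Choose the auxiliary lists of Definition \ref{def:adm} at every point, taking them to be zero wherever the tuple and $\nu$ are zero. They then form families. By \eqref{eq:adm2} there are families $\eta$ and $\rho$ with
\[
\eta\in\sigma*\tau,\qquad\zeta\in\eta*\wt\kappa^1*\wt\kappa^2,\qquad
\rho\in\mu^\vee\otimes\tau,\qquad\nu\in\wt\omega^2\otimes\rho\otimes\wt\omega^1 .
\]
Write $R=E_2R_0E_1$, with $R_0$ regular of order $r$ and with $E_2$ and $E_1$ of full column and row rank in $\Omega$. Two applications of Theorem \ref{th:klein}(a) give $R_0=X_2G_0X_1$ with $\ord X_i=\wt\omega^i$ and $\ord G_0=\rho$. By Lemma \ref{lem:inter}(c), we can append columns to $E_2X_2$ and rows to $X_1E_1$ to obtain regular matrices $W_2$ and $W_1$ with $\ord W_i=\omega^i$. Then \eqref{eq:RG} holds with $G=\diag(G_0,0)$.

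Proposition \ref{prop:sys}, with $n$ large enough, gives a system matrix $H$ of $G$ over $\cO$ with $\ord A=\alpha$ and $\ord H=\eta$. Let $S_i$ be the characteristic pencil of a Jordan matrix with $\ord S_i=\kappa^i$. Lemma \ref{lem:tri} gives $F_1,F_2,F_3$ with $\ord\cT=\zeta$. Put $K_i=\mat{0&S_i}$, and define $\cL$, $N_1$ and $N_2$ by \eqref{eq:N}--\eqref{eq:HF} with $V_i=I$. All the requirements are met, except that
\[
P=\mat{A&B\\-C&M}
\]
is a matrix over $\cO$ that need not be a pencil.

By partial fractions, $P$ is a finite sum of constant matrices multiplied by functions $\la^j$ or $(\la-z)^{-j}$ with $z\notin\Omega$. Each such function is an entry of the inverse of $I-\la J$ or of $(\la-z)I-J$, where $J$ is a nilpotent Jordan block. Taking direct sums, we get $P=C_PE^{-1}B_P$, where $B_P$ and $C_P$ are constant and $E$ is a pencil invertible in $\Omega$.

Replace $P$ by the pencil $\smat{E&B_P\\-C_P&0}$, and count the rows and columns of $E$ as part of the state matrix. The result is a pencil of the form \eqref{eq:L} with the same $K_1$ and $K_2$. The Schur complements of $E$ in the new state matrix and in the new pencil are the old $A$ and the old $\cL$. Since $E$ is invertible in $\Omega$, the new state matrix is regular and the families $\alpha$ and $\zeta$ are unchanged. By the quotient formula for Schur complements, $\Phi$ is unchanged too, and hence so is $R$.
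\end{proof}

The following bounds apply when only the minimality condition is dropped.

\begin{cor}\label{cor:bounds}
Consider a block full rank representation of $R$ in which $K_1,K_2,N_1,N_2$ have full row rank at $\la_0$, and let $\nu=\ord_{\la_0}R$. Then
\begin{equation}\label{eq:classical}
\nu^-\subseteq\alpha,\qquad\nu^+\subseteq\zeta,\qquad|\zeta|-|\nu^+|\le|\alpha|-|\nu^-|,
\end{equation}
with equality in the last relation if $R$ is regular. Moreover, $\zeta_j\le\nu_j^++2\alpha_1$ for all $j$.
\end{cor}

\begin{proof}
Here $\wt\kappa^i$ and $\wt\omega^i$ are zero, and we use \eqref{eq:weyl} repeatedly. First, $\sigma,\mu\subseteq\wt\alpha\subseteq\alpha$. From $\nu\in\mu^\vee\otimes\tau$ we get $\nu_j\ge-\mu_{r+1-j}$, so $\nu^-\subseteq\mu$. From $\tau\in\nu\otimes\mu$ we get $\nu_j^+\le\tau_j\le\nu_j^++\mu_1$. From $\zeta\in\tau*\sigma$ we get $\tau_j\le\zeta_j\le\tau_j+\sigma_1$. Finally, $|\zeta|=|\sigma|+|\mu|+|\nu|=|\wt\alpha|+|\nu^+|-|\nu^-|$.
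\end{proof}

Relations of the kind \eqref{eq:classical} are known for non-minimal system matrices \cite{DNZ,Rosen}. The next example shows that Theorem \ref{th:main} is strictly stronger.

\begin{example}
Let $R$ be regular of size $2\times2$, and let the $K_i$ and $N_i$ have full row rank at $\la_0$. Suppose that $\alpha=(3)$ and $\zeta=(1,1,1)$. The relations \eqref{eq:classical} allow $\nu=(0,0)$, in which case the eigenvalue $\la_0$ of $\cL$ would be spurious. However, $\sigma$ is contained in both $\alpha$ and $\zeta$, and $\sigma\neq0$ because $\ell(\tau)\le2$. Hence $\sigma=(1)$, $\mu=(2)$ and $\tau=(1,1)$, so that
\[
\nu\in(0,-2)\otimes(1,1)=\{(1,-1)\}.
\]
Thus $\la_0$ is both a simple zero and a simple pole of $R$. The pencil is not a linearization at $\la_0$, and yet it determines the local structure of $R$.

For a second example, take $p=m=r=1$, $\nu=(0)$ and $\sigma=\mu=\tau=(1)$. Then $\alpha=(1,1)$ and $\zeta=(2)$ are admissible, with $\kappa^i$ and $\omega^i$ zero. So the factor $2$ in Corollary \ref{cor:bounds} cannot be reduced.
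\end{example}

\subsection{Linearizations at finite points}

We now characterize the representations that are linearizations. We assume that $N_1$ and $N_2$ have full row rank in $\Omega$. This places no restriction on $\cL$, since minimal bases dual to $K_1$ and $K_2$ have full row rank in $\F$ \cite{Forney}. By \eqref{eq:RG}, its effect is to fix the represented matrix $R$ up to equivalence in $\Omega$.

\begin{theo}\label{th:crit}
Let $(\cL,N_1,N_2)$ be a block full rank representation of $R$ in which $N_1$ and $N_2$ have full row rank in $\Omega$. Let the columns of $Z_1$ and the rows of $Z_2$ be bases of the right and left null spaces of $R$, of full rank in $\Omega$. Then $\cL$ is a linearization of $R$ in $\Omega$ with state matrix $A$ if and only if, for every $\la_0\in\Omega$, condition \eqref{eq:min} holds and
\begin{equation}\label{eq:new}
\rank\mat{K_1(\la_0)\\(Z_2N_2\Phi)(\la_0)}=\wh m,\qquad
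\rank\mat{K_2(\la_0)^T&(\Phi N_1^TZ_1)(\la_0)}=\wh p .
\end{equation}
The products $Z_2N_2\Phi$ and $\Phi N_1^TZ_1$ have no poles in $\Omega$ when \eqref{eq:min} holds there.
\end{theo}

\begin{rem}
The proof shows that the two matrices in \eqref{eq:new} have normal ranks $\wh m$ and $\wh p$. So, given \eqref{eq:min}, condition \eqref{eq:new} holds wherever $K_1$ and $K_2$ have full row rank, and we recover \cite[Theorem 3.2]{BFR}. If $R$ is regular, $Z_1$ and $Z_2$ are empty, and \eqref{eq:new} says exactly that $K_1(\la_0)$ and $K_2(\la_0)$ have full row rank.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:crit}]
We use \eqref{eq:N}--\eqref{eq:RG}. The matrices $W_1$ and $W_2$ are now invertible in $\Omega$, so $\ord G=\ord R=:\nu$. Since $N_2C=W_2C_1$ and $BN_1^T=B_1W_1$, condition \eqref{eq:min} says that $H$ is minimal at $\la_0$. If $\cL$ is a linearization, then $\ord A=\nu^-$ by Theorem \ref{th:spectral}, and \eqref{eq:min} follows from Theorem \ref{th:rosen}.

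Assume from now on that \eqref{eq:min} holds in $\Omega$. Then $\cL$ is minimal at each point of $\Omega$, and Theorem \ref{th:rosen} gives $\ord A=\nu^-$ and $\ord H=\nu^+$. The normal rank condition of Theorem \ref{th:spectral} holds with $s=\wh m+\wh p$. Therefore $\cL$ is a linearization if and only if $\zeta=\nu^+$. By Lemma \ref{lem:tri}, $\zeta\in\nu^+*\wt\kappa^1*\wt\kappa^2$. Hence $\zeta=\nu^+$ if and only if the families $\wt\kappa^1$ and $\wt\kappa^2$ in \eqref{eq:T} are zero.

To compute $\wt\kappa^2$, let
\[
\wh Z_1=\mat{X\\W_1Z_1},\qquad X=-A^{-1}B_1W_1Z_1 .
\]
Since $GW_1Z_1=W_2^{-1}RZ_1=0$, we have $H\wh Z_1=0$. That is,
\[
\mat{A\\-C_1}X=-\mat{B_1\\M_{11}}W_1Z_1 .
\]
By minimality, the matrix multiplying $X$ has a left inverse over $\cO$, so $X$ has entries in $\cO$. As $W_1Z_1$ has full column rank $m-r$ in $\Omega$, the matrix $\wh Z_1$ is a basis as required in Lemma \ref{lem:tri}. Furthermore, $F_1\wh Z_1=(M_{21}+C_2A^{-1}B_1)W_1Z_1$, and so
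\[
V_2^T\mat{K_2^T&\Phi N_1^TZ_1}=\mat{0&GW_1Z_1\\S_2^T&F_1\wh Z_1}=\mat{0&0\\S_2^T&F_1\wh Z_1}.
\]
Thus $\mat{K_2^T&\Phi N_1^TZ_1}$ has entries in $\cO$, normal rank $\wh p$ and invariant orders $\wt\kappa^2$. The second condition in \eqref{eq:new} is therefore equivalent to $\wt\kappa^2=0$. The transposed argument shows that the first is equivalent to $\wt\kappa^1=0$.
\end{proof}

\begin{example}
Let $K_2$ be empty, $N_2=I_2$, $K_1=\mat{\la&-\la}$, $N_1=\mat{1&1}$ and
\[
\cL=\left[\begin{array}{c|cc}\la&1&0\\\hline-1&0&0\\0&1&\la-1\\0&\la&-\la\end{array}\right],
\quad\text{so that}\quad
\Phi=\mat{1/\la&0\\1&\la-1},\quad R=\mat{1/\la\\\la}.
\]
Since $K_1(0)=0$, \cite[Theorem 3.2]{BFR} does not apply at the pole $0$ of $R$. Condition \eqref{eq:min} holds in $\F$. With $Z_2=\mat{-\la^2&1}$ we get $Z_2N_2\Phi=\mat{1-\la&\la-1}$, so \eqref{eq:new} holds in $\F$ as well. Hence $\cL$ is a linearization of $R$ in all of $\F$.
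\end{example}

\subsection{Admissibility as a system of linear inequalities}

When $R$ is regular and $K_1$ and $K_2$ have full row rank at the point, the auxiliary partitions in Definition \ref{def:adm} can be eliminated. Neither minimality nor any condition on $N_1$ and $N_2$ is needed for this.

\begin{theo}\label{th:horn}
Let $p=m=r\ge1$ and $\nu,\omega^1,\omega^2\in\Zd{r}$. Let $\alpha$ and $\zeta$ be partitions, and fix any integer $n$ with $\ell(\alpha)\le n$ and $\ell(\zeta)\le n+r$. Then $(\alpha,\zeta,0,0,\omega^1,\omega^2)$ is admissible for $\nu$ if and only if $|\nu|+|\alpha|=|\zeta|+|\omega^1|+|\omega^2|$ and
\begin{equation}\label{eq:horn}
\sum_{\substack{j\in J\\j\le r}}\nu_j+\sum_{\substack{j\in J\\j>r}}\alpha_{j-r}
\le\sum_{j\in I}\zeta_j+\sum_{\substack{j\in J_1\\j\le r}}\omega^1_j+\sum_{\substack{j\in J_2\\j\le r}}\omega^2_j
\end{equation}
for every Horn quadruple $(I,J_1,J_2,J)$ of order $n+r$ in which $J_1$, $J_2$ and $J$ have the same number of elements in $\{1,\dots,r\}$.
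\end{theo}

\begin{proof}
Take $\Omega=\{0\}$. By Proposition \ref{prop:sys} and Theorem \ref{th:klein}(a), admissibility is equivalent to the following statement. There are a regular system matrix $H$ as in \eqref{eq:sys}, with $n\times n$ state matrix and $r\times r$ transfer function $G$, and regular matrices $W_1$ and $W_2$, such that
\begin{equation}\label{eq:real}
\ord H=\zeta,\qquad\ord W_i=\omega^i,\qquad\ord A=\alpha,\qquad\ord(W_2GW_1)=\nu .
\end{equation}
Let the integer $c$ bound the absolute values of the entries of $\alpha,\nu,\omega^1,\omega^2$, and let $e>2c$ be an integer. We claim that \eqref{eq:real} can be achieved if and only if
\begin{equation}\label{eq:big}
(\nu+2e,\ \alpha)\in\zeta\otimes(\omega^1+e,\ 0)\otimes(\omega^2+e,\ 0)\qquad\text{in }\Zd{n+r}.
\end{equation}
Here a constant is added to a list entrywise, and $\alpha$ and $0$ have $n$ entries. The concatenated lists are nonincreasing because $e>2c$.

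For any matrix $H$ over $\cO$ partitioned as in \eqref{eq:sys}, and any $W_i$ with $\ord W_i=\omega^i$, put
\[
\Lambda_i=\diag(I_n,\la^eW_i),\qquad
Q=\Lambda_2H\Lambda_1=\mat{A&\la^eBW_1\\-\la^eW_2C&\la^{2e}W_2DW_1}.
\]
The entries of $\la^eW_i$ are divisible by $\la^{c+1}$ in $\cO$, so $Q\equiv\diag(A,0)$ modulo $\la^{c+1}$. If $A$ is regular with $\ord A=\alpha$, then $\la^cA^{-1}$ has entries in $\cO$. Block elimination can then be performed over $\cO$, and
\begin{equation}\label{eq:split}
Q\ \text{ is equivalent in $\Omega$ to }\ \diag(A,\ \la^{2e}W_2GW_1).
\end{equation}
Thus \eqref{eq:real} implies \eqref{eq:big}, by Theorem \ref{th:klein}(a).

Conversely, assume \eqref{eq:big}. Theorem \ref{th:klein}(a) gives regular matrices $H,\Lambda_1,\Lambda_2$ with $\ord H=\zeta$, $\ord\Lambda_i=(\omega^i+e,0)$ and $\ord(\Lambda_2H\Lambda_1)=(\nu+2e,\alpha)$. Absorbing invertible factors into $H$ and discarding the outer ones, we may assume $\Lambda_i=\diag(I_n,\la^eW_i)$ with $\ord W_i=\omega^i$. The invariant orders not exceeding $c$ of a matrix over $\cO$ depend only on that matrix modulo $\la^{c+1}$. For $Q$ these orders are the $n$ entries of $\alpha$. Hence $A$ is regular and $\ord A=\alpha$. Now \eqref{eq:split} gives $\ord(W_2GW_1)=\nu$, and the claim is proved.

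So admissibility is equivalent to \eqref{eq:big} for any one $e>2c$. Apply Theorem \ref{th:kkt}. In the equality of sums, $e$ cancels. For a Horn quadruple, let $h_1$, $h_2$ and $h_0$ be the numbers of elements of $J_1$, $J_2$ and $J$ in $\{1,\dots,r\}$. The corresponding inequality is \eqref{eq:horn} with $(h_1+h_2-2h_0)e$ added to the right-hand side. Since $\pi(J_i)\subseteq\pi(J)$, the $k$th element of $J_i$ is at most the $k$th element of $J$ for every $k$, and so $h_i\ge h_0$. For large $e$, the inequalities with $h_1+h_2>2h_0$ hold automatically. The remaining ones are those with $h_1=h_2=h_0$.
\end{proof}

\subsection{Block full rank representations at infinity}\label{sec:inf}

For an integer $g$, let $\rev_gX(\la):=\la^gX(1/\la)$, and let $\ord_\infty X:=\ord_0\rev_0X$. A nonconstant pencil $\cL$ is a \emph{linearization of $R$ at $\infty$ of grade $g$} if $\rev_1\cL$ is a linearization of $\rev_gR$ in $\{0\}$ \cite{local}. Sufficient conditions for this are given in \cite[Theorem 3.10]{BFR}, where all the rows of each $N_i$ must have the same degree. Part (a) of the next result has no such restriction.

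\begin{theo}\label{th:inf}
Let $R\in\F(\la)^{p\times m}$, let $t_1$ and $t_2$ be integers, and put $g=1+t_1+t_2$. For each block full rank representation $(\cL,N_1,N_2)$ of $R$, the triple
\begin{equation}\label{eq:rev}
(\rev_1\cL,\ \rev_{t_1}N_1,\ \rev_{t_2}N_2)
\end{equation}
is a block full rank representation of $\rev_gR$. Moreover:
\begin{itemize}
\item[\rm(a)] As $(\cL,N_1,N_2)$ ranges over the representations of $R$ of all sizes, the data of \eqref{eq:rev} at $0$ range over exactly the tuples admissible for $\ord_\infty R+g$.
\item[\rm(b)] Suppose that $\cL$ is nonconstant and that each $\rev_{t_i}N_i$ has full row rank at $0$. Then $\cL$ is a linearization of $R$ at $\infty$ of grade $g$, with state matrix $A$, if and only if the representation \eqref{eq:rev} of $\rev_gR$ satisfies \eqref{eq:min} and \eqref{eq:new} at $0$.
\end{itemize}
\end{theo}

\begin{proof}
Reversal preserves normal ranks and duality, and $\rev_1$ maps pencils to pencils. The matrix $\Phi$ associated with $\rev_1\cL$ is $\rev_1\Phi$, and
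\[
(\rev_{t_2}N_2)(\rev_1\Phi)(\rev_{t_1}N_1)^T=\rev_gR .
\]
Each reversal is an involution, so \eqref{eq:rev} defines a bijection between the representations of $R$ and those of $\rev_gR$. Also, $\ord_0\rev_gR=\ord_\infty R+g$. Now apply Theorems \ref{th:main} and \ref{th:crit} with $\Omega=\{0\}$.
\end{proof}

\begin{rem}
Let $N_i$ be a minimal basis with row degrees $d_1,d_2,\dots$, not necessarily equal. Then $\rev_{t_i}N_i$ is $\diag(\la^{t_i-d_1},\la^{t_i-d_2},\dots)$ times a matrix with full row rank at $0$. So the list $\omega^i$ in part (a) consists of the integers $t_i-d_j$.
\end{rem}

\section{Pencils for AAA approximations of NLEPs}\label{sec:aaa}

In this section $\F=\C$. The AAA algorithm \cite{AAA} approximates a scalar function by a barycentric rational function with distinct support points $z_1,\dots,z_l$, nonzero weights $w=(w_j)$ and values $g_j$. Let $\phi(\la)$ be the column vector with entries $\prod_{k\neq j}(\la-z_k)$, and put
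\[
a=(g_jw_j)_{j=1}^l,\qquad u=a^T\phi,\qquad v=w^T\phi .
\]
The approximant is $u/v$, and this fraction need not be in lowest terms. Let $E(\la)$ be the $l\times l$ pencil whose first row is $w^T$ and whose row $j+1$ is $(\la-z_j)e_j^T-(\la-z_{j+1})e_{j+1}^T$, where the $e_j$ are the standard unit vectors. Then $E\phi=ve_1$, so $u/v=a^TE^{-1}e_1$. By \cite[Lemma 4.3]{BFR} and its proof, $\det E$ is a nonzero constant multiple of $v$, and at every $\la_0$ the last $l-1$ rows of $E$ are independent, with null space spanned by $\phi(\la_0)$.

The method in \cite{automatic} uses $s$ such approximants, which we index by $i$, and leads to an $m\times m$ rational matrix
\[
R=Q+\sum_{i=1}^s\frac{u_i}{v_i}\,\Gamma_i\Theta_i .
\]
Here $Q$ is a polynomial matrix, $\Gamma_i$ is an $m\times k_i$ pencil and $\Theta_i$ is a constant $k_i\times m$ matrix. As explained in \cite[Section 4]{BFR}, the trimmed pencil constructed for $R$ in \cite{automatic} has the form \eqref{eq:L} up to block permutations. The block $K_2$ is empty and $N_2=I_m$. The block $K_1$ has full row rank in $\C$, and $N_1=f^T\otimes I_m$ for a polynomial vector $f$ whose first entry is $1$. (In this section $\otimes$ is the Kronecker product.) Finally, $MN_1^T=Q$ and
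\[
A=\diag(E_1\otimes I_{k_1},\dots,E_s\otimes I_{k_s}),\quad
B=-\mat{e_1\otimes\Theta_1&0\\\vdots&\vdots\\e_1\otimes\Theta_s&0},\quad
C=-\mat{a_1^T\otimes\Gamma_1&\cdots&a_s^T\otimes\Gamma_s}.
\]
The untrimmed pencil is the case $k_i=m$, $\Theta_i=I_m$.

\begin{theo}\label{th:aaa}
Let $\cL$ be the pencil just described, let $\la_0\in\C$, and put $\mathcal I=\{i:v_i(\la_0)=0\}$.
\begin{itemize}
\item[\rm(a)] $\cL$ is a linearization of $R$ in $\{\la_0\}$ with state matrix $A$ if and only if both block rows
\[
\big[\,u_i(\la_0)\Gamma_i(\la_0)\,\big]_{i\in\mathcal I}\qquad\text{and}\qquad\big[\,\Theta_i^T\,\big]_{i\in\mathcal I}
\]
have full column rank. This condition is void if $\mathcal I$ is empty.
\item[\rm(b)] In all cases, $\nu=\ord_{\la_0}R$ and $\zeta=\ord_{\la_0}\cL$ satisfy $\nu_j^+\le\zeta_j\le\nu_j^++2d$ for all $j$, where $d$ is the largest multiplicity of $\la_0$ as a root of one of the $v_i$.
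\end{itemize}
\end{theo}

\begin{proof}
The $K_i$ and $N_i$ have full row rank in $\C$. By Theorem \ref{th:crit}, $\cL$ is a linearization in $\{\la_0\}$ if and only if \eqref{eq:min} holds.

The right null space of $A(\la_0)$ is the direct sum of the spaces $\phi_i(\la_0)\otimes\C^{k_i}$ with $i\in\mathcal I$. The matrix $-C(\la_0)$ maps $(\phi_i(\la_0)\otimes x_i)_{i\in\mathcal I}$ to $\sum_{i\in\mathcal I}u_i(\la_0)\Gamma_i(\la_0)x_i$. So the first rank in \eqref{eq:min} is $n$ if and only if the first block row in (a) has full column rank.

For $i\in\mathcal I$, the left null space of $E_i(\la_0)$ is spanned by one vector $y_i^T$. Its first entry is nonzero, because the other rows of $E_i(\la_0)$ are independent, so we may take $y_i^Te_1=1$. Multiplying $(y_i^T\otimes x_i^T)_{i\in\mathcal I}$ by $-BN_1(\la_0)^T$ gives $\sum_{i\in\mathcal I}x_i^T\Theta_i$. So the second rank in \eqref{eq:min} is $n$ if and only if the second block row has full column rank. This proves (a).

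Each $E_i$ has at most one nonzero invariant order at $\la_0$, equal to the multiplicity of $\la_0$ as a root of $v_i$. Hence $\alpha_1=d$, and (b) follows from Corollary \ref{cor:bounds}.
\end{proof}

\begin{rem}
By part (a), the untrimmed pencil is a linearization in $\C$ if and only if the $v_i$ are pairwise coprime and, for each $i$, the polynomial $u_i\det\Gamma_i$ does not vanish at any root of $v_i$. Thus, when every $v_i$ is nonconstant, the sufficient conditions in \cite[Theorem 4.8]{BFR} are also necessary.
\end{rem}

\section{Conclusions}\label{sec:con}

We have described all the elementary divisors that a block full rank representation of a given rational matrix can have, with no minimality or local rank hypotheses, either in a set of finite points or at infinity. For regular rational matrices, at points where $K_1$ and $K_2$ have full row rank, the description is a finite system of linear inequalities. When the dual bases $N_1$ and $N_2$ have full row rank in the set considered, we have also replaced the sufficient conditions for a linearization in \cite{BFR} by necessary and sufficient ones. For the pencils in \cite{automatic} these reduce to two rank tests at each root of the denominators.

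The existence statement in Theorem \ref{th:main} leaves the size of the pencil free, and it does not prescribe the data at infinity together with the finite data. We have not addressed the smallest possible size, or the problem in which the finite data, the data at infinity and the minimal indices are all prescribed at once.

\end{document}
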